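# Robust Distributed Maximum Likelihood Estimation with Arbitrarily Many Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Varshney and Zhu proved that maximum likelihood estimation (MLE) from $L$ dependent sensors is asymptotically efficient when $N$ samples are shared among a fixed number $J$ of quantizer groups, each of which identifies the parameter. We improve this theorem in two ways. First, we allow arbitrary quantizers, which may change with every sample. We bound the error of the normal approximation by $C\sqrt N/\lambda$, where $\lambda$ measures how well the pooled data separate parameter values, and we show that this order is attained. Efficiency therefore survives arbitrary outlier quantizers on all but $M$ samples if $M/\sqrt N\to\infty$, and it can fail for $M$ of order $\sqrt N$. Second, we reduce the covariance. With $m$ candidate thresholds per sensor, time sharing can lose a factor $J=m^L$ against the best group. Sending random parities of the threshold bits reduces the factor to $(1+o(1))\,\kappa\,(\ln m/\pi)^{2L}$, where $\kappa$ is the sum of the reciprocal cell probabilities of that group. The exponent and the constant are optimal. For general quantizers we determine the optimal factor in terms of a factorization norm.

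*Keywords:* maximum likelihood estimation; distributed estimation; Fisher information matrix; Berry–Esseen bound; quantizer design

## 1 Introduction

Estimation from one-bit measurements is a basic task in wireless sensor networks. A good quantizer depends on the parameter that is to be estimated. With feedback, the thresholds can be steered towards it [6, 9]. Without feedback, Shen, Varshney and Zhu [20] proposed to divide the samples among $J$ groups of quantizers. They showed that the MLE is then asymptotically normal, with covariance equal to the inverse of the averaged Fisher information. In their theorem $J$ is fixed, each group must identify the parameter, and no rate is given. The second requirement cannot be met when the parameter has more than $2^L-1$ coordinates [24].

Later work covers varying quantizers in particular models. Kipnis and Duchi [9] treat scalar location families when the average information converges. Shah et al. [18] treat exponential families with thresholds, and Kumar and Vatedka [10] treat location-scale families. For general likelihoods there are limit theorems [8], finite-sample expansions [21], and normal approximation bounds [1, 19]. To our knowledge, these results do not determine the worst error over all quantizers, or the number of outliers that the MLE tolerates.

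Quantizers with many intervals give order-optimal non-adaptive estimates of a mean [2, 12, 16]. In differential privacy and discrepancy theory, factorization norms are known to govern linear queries [4]. They give polylogarithmic bounds for ranges and orthants [3, 15], and the constant $1/\pi$ of triangular truncation appears in [7, 14]. We borrow that viewpoint, together with the idea of subsampled parities from [11].

This paper makes two contributions.

- Theorem 1 is a finite-sample form of the theorem of [20] that is uniform over all quantizers. It needs no bound on $J$, no lower bound on cell probabilities and no identifiability of single groups. The information per sample may tend to zero. Theorem 2 shows that the bound has the right order.
- Theorem 3 replaces the loss $J$ of time sharing by a power of $\ln J$, for the whole covariance matrix. The scheme uses the MLE, one bit per sensor and sample, and no feedback. Theorem 4 shows that the leading constant is optimal even when the designer knows the model. Theorem 5 treats general quantizers.

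Section 2 formulates the problem. Section 3 contains the schemes, theorems and proofs. Section 4 gives examples, and Section 5 concludes.

## 2 Problem formulation

Sensor $i$ observes the component $Y_i$ of $Y=(Y_1,\dots,Y_L)$. The components may be dependent. Their joint density with respect to a $\sigma$-finite measure is $p(y|\theta)$, $\theta\in\Theta\subseteq\mathbb R^k$. There are $N$ independent copies of $Y$, drawn at $\theta^*$. We write $B$ for the open ball of radius $r$ about $\theta^*$ and assume $\bar B\subseteq\Theta$. Expectations are taken at $\theta^*$, and a prime on a vector denotes transposition.

A *group* $Q=(I_1,\dots,I_L)$ consists of one measurable binary quantizer per sensor. Its output has probability mass function (pmf) $f_Q(u|\theta)$, $u\in\{0,1\}^L$, and Fisher information matrix $\mathcal I(\theta;Q)$. A *design* $\xi$ is a finitely supported distribution on groups. We put
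$$\mathcal I(\theta;\xi)=\sum_Q\xi(Q)\,\mathcal I(\theta;Q),\qquad \kappa(\theta;Q)=\sum_u\frac1{f_Q(u|\theta)} .$$

The group applied to sample $n$ is either fixed in advance or drawn from a design. Draws are independent of each other and of the data, and are known to the fusion center. Let $U_n$ be the output together with the label of the group, and let $f_n(u|\theta)$ be its pmf. The MLE $\hat\theta$ is any maximizer of $\prod_nf_n(U_n|\theta)$ over $\Theta$, and is arbitrary if none exists.

Let $V$ be the Fisher information of $(U_1,\dots,U_N)$ at $\theta^*$, so that $V^{-1}$ is the Cramér–Rao bound. Define
$$H^2(\theta)=\sum_{n,u}\Big(\sqrt{f_n(u|\theta)}-\sqrt{f_n(u|\theta^*)}\Big)^2,\qquad 
\lambda=\inf_{\theta\ne\theta^*}\frac{H^2(\theta)}{\min(|\theta-\theta^*|,r)^2}.$$

We use two regularity conditions, with a constant $K\ge1$.

**(R1)** Each $f_n(u|\cdot)$ is $C^3$ on $\bar B$. There are functions $G_n(u)\ge1$ with $EG_n(U_n)^{24}\le K$ such that, for $\theta\in\bar B$ and $j=0,\dots,3$,
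$$f_n(u|\theta^*)\le G_n(u)f_n(u|\theta),\qquad |\nabla^jf_n(u|\theta)|\le G_n(u)f_n(u|\theta^*).$$

**(R2)** For each $\eta\in(0,1]$, $\Theta$ is covered by at most $(K/\eta)^K$ sets $S$ that satisfy, for all $n$,
$$\sum_u\sup_{\theta,\tilde\theta\in S}|f_n(u|\theta)-f_n(u|\tilde\theta)|\le\eta .$$

These conditions can be checked once, on the unquantized model.

**Lemma 1.** *Conditions (R1) and (R2) hold, with $K$ independent of $N$ and of the choice of groups, in each of the following cases.*

*(i) The density $p$ satisfies (R1) with an envelope $G(y)$, $\Theta$ is bounded, and $|p(y|\theta)-p(y|\tilde\theta)|\le D(y)|\theta-\tilde\theta|$ with $D$ integrable. The groups are arbitrary.*

*(ii) The groups come from a fixed finite list whose pmfs are $C^3$ with constant support on $\bar B$.*

***Proof.*** For (i), take $G_n=E[G(Y)|U_n]$. We have
$$\frac{f_n(u|\theta)}{f_n(u|\theta^*)}=E\Big[\frac{p(Y|\theta)}{p(Y|\theta^*)}\,\Big|\,U_n=u\Big].$$
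Dominated differentiation gives the upper bounds in (R1). Jensen's inequality gives the lower bound and the moment bound. For (R2), use sets of diameter $\eta/\int D$.

In case (ii), $G_n$ can be constant. For (R2), partition $\Theta$ according to the finitely many cell probabilities, rounded down to multiples of $2^{-L}\eta$. $\square$

In this notation, [20, Theorem 1] concerns fixed groups $Q_1,\dots,Q_J$ used in limiting proportions $\omega_j$. Its conclusion is
$$\sqrt N(\hat\theta-\theta^*)\to\mathcal N\Big(0,\big(\textstyle\sum_j\omega_j\mathcal I(\theta^*;Q_j)\big)^{-1}\Big).\tag{1}$$
Weak prior knowledge calls for many groups, most of which will be poor at $\theta^*$. This raises two questions. How many poor groups can be present before efficiency is lost? How close can the covariance be to that of the best group?

## 3 Robust maximum likelihood estimation with arbitrary quantizers

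The following theorem answers the first question. Let $\Phi_k$ be the standard normal law on $\mathbb R^k$, and put
$$d_N=\sup_{A\text{ convex, Borel}}\big|P\big(V^{1/2}(\hat\theta-\theta^*)\in A\big)-\Phi_k(A)\big| .$$

**Theorem 1.** *Assume (R1), (R2) and $\lambda>0$. Then $V\succeq4\lambda\,\mathrm{Id}$, and for every $N$,*
$$d_N\le C\,\frac{\sqrt N}{\lambda},\tag{2}$$
*where $C$ depends only on $k$, $K$ and $r$.*

The proof uses a bound of Shao and Zhang [19, Theorem 2.1]. Let $\zeta_n\in\mathbb R^k$ be a centered function of the $n$th of $N$ independent observations, and suppose $W=\sum\zeta_n$ has identity covariance. Let $D$ and $\Delta\ge|D|$ be functions of the observations, and let $\Delta_n$ be a function of all but the $n$th. Then, for convex $A$,
$$|P(W+D\in A)-\Phi_k(A)|\le259\sqrt k\sum_nE|\zeta_n|^3+2E[|W|\Delta]+2\sum_nE[|\zeta_n||\Delta-\Delta_n|].\tag{3}$$

***Proof.*** Put
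$$\ell_n(h)=\ln\frac{f_n(U_n|\theta^*+h)}{f_n(U_n|\theta^*)},\quad \ell=\sum_n\ell_n,\quad s_n=\nabla\ell_n(0),\quad \zeta_n=V^{-1/2}s_n,\quad W=\sum_n\zeta_n .$$
By (R1), $|\nabla^j\ell_n(h)|\le CG_n^{2j}$ for $|h|\le r$ and $j=1,2,3$. Since $H^2(\theta^*+h)=h'Vh/4+o(|h|^2)$, we have $4\lambda\,\mathrm{Id}\preceq V\preceq CN\,\mathrm{Id}$.

Let $\varepsilon=\sqrt N/\lambda$. We may assume $\varepsilon\le1$, and we have $1/N\le C\varepsilon^2$.

*Step 1: localization.* We use a Hellinger bracketing argument of the kind found in [23]. Take $\eta=N^{-2}$ in (R2). For each covering set $S$ not contained in $B$, choose $\theta_S\in S\setminus B$ and put $\bar f_n=\sup_{\theta\in S}f_n(\cdot|\theta)$. The Cauchy–Schwarz inequality gives
$$\sum_u\sqrt{\bar f_n(u)f_n(u|\theta^*)}\le\sum_u\sqrt{f_n(u|\theta_S)f_n(u|\theta^*)}+\frac1N .$$
The product over $n$ is at most $\exp(1-H^2(\theta_S)/2)$. By Markov's inequality and $\lambda\ge\sqrt N$,
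$$P\Big(\sup_{|h|\ge r}\ell(h)\ge0\Big)\le(KN^2)^Ke^{1-\lambda r^2/2}\le C/N\le C\varepsilon^2.\tag{4}$$
Outside this event, maximizers exist and lie in $B$.

*Step 2: the centered Hessian.* Let $T=\sup_{|h|\le r}|\nabla^2\ell(h)-E\nabla^2\ell(h)|$. Symmetrize each entry with independent random signs. Given the data, the resulting process on the ball is sub-Gaussian. Its value at $0$ has scale at most $\sigma=C(\sum_nG_n^{12})^{1/2}$, and its increments have scale at most $\sigma|h-\tilde h|$. Dudley's entropy bound [22, Sections 2.2–2.3] bounds the fourth moment of its supremum by $C\sigma^4$. Hence
$$ET^4\le CN^2.\tag{5}$$

*Step 3: size of the error.* For a sequence of random variables write $\|a\|^2=\sum_nEa_n^2$. Let $|h|<r$, $x=V^{1/2}h$ and $H=H(\theta^*+h)$. Then
$$\|h's\|=|x|,\qquad \|e^{\ell_\cdot(h)/2}-1\|=H,\qquad \lambda|h|^2\le H^2 .$$
Taylor's formula gives $e^{\ell_n(h)/2}-1=h's_n/2+O(G_n^5|h|^2)$. Therefore
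$$|x|\le2H+C_1\varepsilon H^2.\tag{6}$$
The inequality $\ln z\le2(\sqrt z-1)$ gives $E\ell(h)\le-H^2$. Expanding only $\ell-E\ell$, we obtain
$$\ell(h)\le-H^2+|x||W|+T|h|^2/2.\tag{7}$$

Let $\Omega$ be the event on which the event in (4) fails, $T\le\lambda/2$ and $C_1\varepsilon|W|\le1/4$. By (4), (5) and $E|W|^2=k$, we have $P(\Omega^c)\le C\varepsilon^2$.

On $\Omega$, apply (6) and (7) at $\hat h=\hat\theta-\theta^*$, where $\ell(\hat h)\ge0$. They give $H^2\le2H|W|+H^2/2$, so $H\le4|W|$. By (6), $\hat x=V^{1/2}\hat h$ satisfies
$$|\hat x|\le12|W|\quad\text{on }\Omega.\tag{8}$$

*Step 4: linearization.* A direct bound on the third derivative would cost $N|h|^2$, which is too large. We use instead the identity
$$E\nabla\ell_n(h)=-E\big[(e^{\ell_n(h)}-1)\nabla\ell_n(h)\big],$$
which follows from $\sum_u\nabla f_n(u|\theta)=0$.

Let $e$ be a unit vector and $v=V^{-1/2}e$. Then $\|v's\|=1$, $|v|\le\lambda^{-1/2}$ and $|h|\le\lambda^{-1/2}|x|$. By (R1),
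$$\|e^{\ell_\cdot(h)}-1-h's\|\le C\sqrt N|h|^2\le C\varepsilon|x|^2,$$
$$\|v'\nabla\ell_\cdot(h)-v's\|\le C\sqrt N|v||h|\le C\varepsilon|x| .$$
The inner product of $h's$ and $v's$ is $e'x$. The Cauchy–Schwarz inequality now gives
$$|V^{-1/2}E\nabla\ell(h)+x|\le C(\varepsilon|x|^2+\varepsilon^2|x|^3).$$
Also, $|V^{-1/2}(\nabla\ell-E\nabla\ell)(h)-W|\le T|x|/\lambda$.

On $\Omega$ we have $\nabla\ell(\hat h)=0$, the bound (8), and $\varepsilon|W|\le C$. Thus, on $\Omega$,
$$|\hat x-W|\le\Delta:=C_2\,\varepsilon\,(|W|^2+T^2/N).$$

*Step 5: normal approximation.* Apply (3) with $D=(\hat x-W)1_\Omega$. We have $\sum E|\zeta_n|^2=k$ and $\sum E|\zeta_n|^4\le CN/\lambda^2=C\varepsilon^2$. Hence $\sum E|\zeta_n|^3\le C\varepsilon$ and $E|W|^4\le C$. With (5), this gives $E[|W|\Delta]\le C\varepsilon$.

Define $W_n$, $T_n$ and $\Delta_n$ by deleting the $n$th summand from $W$ and from the centered Hessian. Then $|T-T_n|\le t_n:=CG_n^4$, and
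$$|\Delta-\Delta_n|\le C_2\varepsilon\Big(|\zeta_n|(2|W_n|+|\zeta_n|)+\frac{t_n(2T+t_n)}N\Big).$$
Since $W_n$ is independent of $\zeta_n$, the moment bounds above give $\sum_nE|\Delta-\Delta_n|^2\le C\varepsilon^2$. By the Cauchy–Schwarz inequality, the last term of (3) is at most $C\varepsilon$. Adding $P(\Omega^c)$ proves (2). $\square$

**Remark 1.** Consider a fixed list of groups as in Lemma 1(ii), with continuous pmfs, positive limiting weights and compact $\Theta$. If the groups *jointly* identify $\theta^*$ and their *total* information is nonsingular, then $\lambda\ge cN$. So (2) gives (1), with $d_N=O(N^{-1/2})$. Compactness serves only to separate $\theta^*$ from distant parameter values.

More generally, $H^2$ is a sum of nonnegative terms. If $M$ samples use such a list, then $\lambda\ge cM$ whatever happens to the others. Under Lemma 1(i), the MLE therefore attains the Cramér–Rao bound of all $N$ outputs whenever $M/\sqrt N\to\infty$. The fusion center need not know which groups are the good ones. With equal weights and one good group, $J=o(\sqrt N)$ is allowed.

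The next theorem shows that neither (2) nor the threshold $\sqrt N$ can be improved. The reason is that outliers may add little information but much statistical curvature in the sense of Efron [5].

**Theorem 2.** *Let $L=1$, $Y\sim\mathcal N(\theta,1)$, $\Theta=[-1,1]$, $\theta^*=0$ and $r=1$. Quantize $M$ samples by $1\{y\ge0\}$ and the others by $1\{|y+a|\ge1\}$, where $a=\sqrt{M/N}$. There are constants $c,C_0>0$ such that, for $C_0\sqrt N\le M\le N/C_0$, we have $\lambda\asymp M$ and $d_N\ge c\sqrt N/\lambda$.*

***Proof.*** Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The two success probabilities are $p_1(\theta)=\Phi(\theta)$ and $p_2(\theta)=g(\theta+a)$, where $g$ is smooth and even and $\ddot g(0)=2\phi(1)>0$.

Put $w_j=\dot p_j/(p_j(1-p_j))$, $N_1=M$, $N_2=N-M$ and $V_j=N_jw_j(0)\dot p_j(0)$. Then $V_1\asymp M$ and $V_2\asymp Na^2=M$. The first group gives $\lambda\ge cM$, and $\lambda\le V/4$. So $\lambda\asymp M$.

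Let $h=V^{-1/2}$ and $\tau=h/a$, so that $\tau\asymp\varepsilon=\sqrt N/\lambda$. For $|\theta|\le\eta a$ and small $\eta$,
$$E\ddot\ell(\theta)=\sum_jN_j\big[\dot w_j(\theta)(p_j(0)-p_j(\theta))-w_j(\theta)\dot p_j(\theta)\big]=-V(1+O(\eta)).$$
Fix $\eta$ so that this is at most $-V/2$. On $\Omega$ we have $T\le V/8$, so $\ell$ is strictly concave on $[-\eta a,\eta a]$. This interval contains $h$ when $C_0$ is large. By (8) it contains $\hat\theta$ except with probability $O(\varepsilon^2)$. Hence
$$P(\hat\theta\le h)=P(\dot\ell(h)\le0)+O(\varepsilon^2).$$

The function $\dot g(z)/z$ is smooth and positive near $0$. Up to factors $1+O(h)$, we therefore have
$$w_2(h)=w_2(0)(1+\tau),\qquad p_2(h)-p_2(0)=h\dot p_2(0)(1+\tau/2).$$
The same relations hold for the first group with $\tau$ replaced by $0$. With $\nu=V_2/V\asymp1$,
$$\frac{-E\dot\ell(h)}{\sqrt{\operatorname{Var}\dot\ell(h)}}=\frac{1-\nu+\nu(1+\tau)(1+\tau/2)}{\sqrt{1-\nu+\nu(1+\tau)^2}}+O(h)=1+\frac{\nu\tau}2+O(\tau^2+h).$$
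The summands of $\dot\ell(h)$ are independent and bounded, with total variance of order $M$. The classical Berry–Esseen theorem gives
$$P(\sqrt V\hat\theta\le1)-\Phi(1)=\phi(1)\nu\tau/2+O(\varepsilon^2+M^{-1/2}).$$
Since $M^{-1/2}\asymp a\varepsilon$, the first term dominates when $C_0$ is large. $\square$

We turn to the second question. Give each sensor $m$ increasing thresholds for a real statistic of its observation. Let $X_i\in\{0,\dots,m\}$ be the number of thresholds reached at sensor $i$. The *threshold groups* have outputs $(1\{X_i\ge t_i\})_{i\le L}$, with $t\in\{1,\dots,m\}^L$. Any list of $J$ groups that threshold these statistics lies in such a grid with $m=J$.

Equal time sharing over $J$ groups guarantees only a fraction $1/J$ of each group's information. We combine the thresholds instead. Put
$$\beta=\frac1{2m(1+\ln m)},\qquad \gamma_m=\frac{1+2m\beta}{\pi}\ln\Big(2+\frac4\beta\Big)=(1+o(1))\frac{\ln m}\pi .$$
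The *parity design* $\xi_m$ is the following scheme, run independently for each sensor and sample.

1. Draw $z>0$ with density $1/(Zb\sqrt{1+b^2})$, where $b=\sqrt{\beta^2+z^2}$ and $Z$ is the normalizing constant. Let $\rho\in(0,1)$ solve $(1-\rho)/(2\sqrt\rho)=b$.
2. Select each of the $m$ thresholds independently with probability $(1-\rho)/2$.
3. Transmit the sum modulo 2 of the selected threshold bits.

The selections can be made before deployment and do not depend on the model.

**Theorem 3.** *Let the model satisfy Lemma 1(i). For every threshold group $Q$ with positive cell probabilities,*
$$\mathcal I(\theta^*;Q)\preceq\kappa(\theta^*;Q)\,\gamma_m^{2L}\,\mathcal I(\theta^*;\xi_m).\tag{9}$$
*Suppose also that some threshold group $Q_0$ and some $c>0$ satisfy*
$$\max_u|f_{Q_0}(u|\theta)-f_{Q_0}(u|\theta^*)|\ge c\min(|\theta-\theta^*|,r),\qquad\theta\in\Theta .$$
*Then the MLE under $\xi_m$ has $d_N\le4C\gamma_m^{2L}/(c^2\sqrt N)$, with $C$ as in (2). Its asymptotic covariance is at most $\kappa(\theta^*;Q)\gamma_m^{2L}\,\mathcal I(\theta^*;Q)^{-1}$, simultaneously for all $Q$ in (9) with nonsingular information.*

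***Proof.*** First consider one sensor. Write its output as a sign $q(x)\in\{\pm1\}$, $0\le x\le m$. For a signed measure $\delta$ on $\{0,\dots,m\}$, write $\delta(q)=\sum_x\delta(x)q(x)$. We claim that, for $A=\{x\ge t\}$ or $A=\{x<t\}$,
$$\delta(A)^2\le\gamma_m^2\,E_{\xi_m}\delta(q)^2.\tag{10}$$

Given $\rho$, the mean of $q(x)q(\tilde x)$ is $\rho^{|x-\tilde x|}$. With $S=\sin^2(\psi/2)$,
$$\sum_{d\in\mathbb Z}\rho^{|d|}e^{\mathrm id\psi}=\frac{b\sqrt{1+b^2}}{b^2+S}.$$
Averaging over $z$ gives the spectral density
$$F(\psi)=\frac1Z\int_0^\infty\frac{dz}{z^2+\beta^2+S}=\frac{\pi}{2Z\sqrt{\beta^2+S}} .$$
Thus $E_{\xi_m}\delta(q)^2=\frac1{2\pi}\int_{-\pi}^\pi|\hat\delta|^2F$, where $\hat\delta$ is the Fourier transform. Also $\frac1{2\pi}\int_{-\pi}^\pi F=1$, because $q^2=1$.

Let $\rho_0\in(0,1)$ solve $(1-\rho_0)/(2\sqrt{\rho_0})=\beta$, and define $g_t(x)=\rho_0^{x-t}1\{x\ge t\}$ on $\mathbb Z$. Then
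$$|\hat g_t|^2=\frac1{4\rho_0(\beta^2+S)}=\frac{Z^2}{\pi^2\rho_0}F^2 .$$
Parseval's identity and the Cauchy–Schwarz inequality give
$$|\delta(g_t)|\le\frac Z{\pi\sqrt{\rho_0}}\big(E_{\xi_m}\delta(q)^2\big)^{1/2}.$$
On $\{0,\dots,m\}$ we have $1\{x\ge t\}=g_t+(1-\rho_0)\sum_{j=t+1}^mg_j$. The sum of the coefficients, divided by $\sqrt{\rho_0}$, is at most
$$\frac{\rho_0+m(1-\rho_0)}{\sqrt{\rho_0}}\le1+2m\beta .$$
Finally,
$$Z\le\int_0^{\sqrt\beta}\frac{dz}{\sqrt{\beta^2+z^2}}+\int_{\sqrt\beta}^\infty\frac{dz}{z\sqrt{1+z^2}}=2\operatorname{arsinh}\beta^{-1/2}\le\ln(2+4/\beta).$$
This proves (10) for $\{x\ge t\}$. The reflection $x\mapsto m-x$ preserves the right side of (10) and gives the other case.

Inequality (10) says that $1_A1_A'\preceq\gamma_m^2E_{\xi_m}[qq']$. Kronecker products preserve the order of positive semidefinite matrices, and the sensors draw their quantizers independently. So, for every signed measure $\delta$ on $\{0,\dots,m\}^L$ and every cell $A$ of a threshold group,
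$$\delta(A)^2\le\gamma_m^{2L}\,E_{\xi_m}\,\delta(q_1\otimes\dots\otimes q_L)^2.\tag{11}$$
No independence of the observations is used here.

Let $P_\theta$ be the law of $(X_1,\dots,X_L)$, and take $\delta=v'\nabla P_{\theta^*}$. For a parity group with pmf $f$,
$$\delta(q_1\otimes\dots\otimes q_L)^2\le\Big(\sum_u|v'\nabla f(u)|\Big)^2\le\sum_u\frac{(v'\nabla f(u))^2}{f(u)} .$$
By (11), $(v'\nabla f_Q(u|\theta^*))^2\le\gamma_m^{2L}\,v'\mathcal I(\theta^*;\xi_m)v$. Dividing by $f_Q(u|\theta^*)$ and summing over $u$ gives (9).

Next take $\delta=P_\theta-P_{\theta^*}$. The $\ell^1$ distance between two pmfs is at most twice the $\ell^2$ distance between their square roots. Hence the expectation in (11) is at most $4H^2(\theta)/N$. Applying (11) to the cells of $Q_0$ gives $\lambda\ge c^2N/(4\gamma_m^{2L})$. Theorem 1, with $V=N\mathcal I(\theta^*;\xi_m)$, completes the proof. $\square$

No design of binary quantizers has a better leading term.

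**Theorem 4.** *Fix $L$ and $\eta\in(0,1/2)$. For every large $m$ there is a model with scalar $\theta$ that has the following properties. It satisfies Lemma 1(i), and every threshold group identifies $\theta$ and has positive information. For every design $\xi$, there are an interior point $\theta$ and a threshold group $Q$, with all cell probabilities at least $\eta^L/2$, such that*
$$\mathcal I(\theta;Q)\ge\big((1-2\eta)^L-o(1)\big)\,\kappa(\theta;Q)\Big(\frac{\ln m}\pi\Big)^{2L}\mathcal I(\theta;\xi).$$
*The term $o(1)$ tends to zero as $m\to\infty$ and does not depend on $\xi$.*

***Proof.*** We begin with an averaging bound. Suppose that, at some parameter value, a model has law $\bigotimes_iP_i$ and derivative $\bigotimes_i\delta_i$, where each $\delta_i$ has total mass zero. For a group of binary quantizers with indicators $\varphi_i$ and means $p_i$, summing over the outputs gives
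$$\mathcal I=\prod_i\frac{\delta_i(\varphi_i)^2}{p_i(1-p_i)} ,\tag{12}$$
with $0/0=0$. When all cells have positive probability, this equals $\kappa\prod_i\delta_i(\varphi_i)^2$. Suppose now that the $\delta_i$ are drawn independently and satisfy
$$\operatorname{avg}\,\delta_i(\varphi)^2\le c_0\operatorname{Var}_{P_i}\varphi\quad\text{for all bounded }\varphi.\tag{13}$$
Then the average of (12) is at most $c_0^L$ for every group, and hence for every design.

Take $P_i$ uniform on $[0,m+1)$, with thresholds $1,\dots,m$. We identify a mass at the integer $x$ with the same mass spread uniformly over $[x,x+1)$. Let $w=\lceil\eta(m+1)\rceil$ and
$$a(d)=\frac{(1-|d|/w)_+}{\pi d},\qquad d\in\mathbb Z+\tfrac12 .$$
For $w\le t\le m+1-w$, put $\delta_t(x)=a(x-t+\frac12)$. This measure is supported in $\{0,\dots,m\}$. It has total mass zero and nonnegative upper tail sums, and
$$\delta_t(\{x\ge t\})\ge\frac{\ln(2w+1)-1}\pi.\tag{14}$$

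The series $\sum_de^{\mathrm id\psi}/(\pi d)$ is the Fourier series of $\mathrm i\operatorname{sign}\sin(\psi/2)$. Multiplying its coefficients by $(1-|d|/w)_+$ convolves this function with the Fejér probability density on $\mathbb R$. So convolution with $a$ has norm at most one on $\ell^2$.

Apply this to the averages of $\varphi-E_{P_i}\varphi$ over the unit intervals, extended by zero. We get
$$\sum_t\delta_t(\varphi)^2\le(m+1)\operatorname{Var}_{P_i}\varphi .$$
For uniform $t$, (13) therefore holds with $c_0=(m+1)/(m+2-2w)$, which tends to $(1-2\eta)^{-1}$.

Consequently, every design has information at most $c_0^L$ in some direction $\bigotimes_i\delta_{t_i}$. In that direction, (12) and (14) show that the threshold group $(t_1,\dots,t_L)$ has information at least $\kappa\,((\ln(2w+1)-1)/\pi)^{2L}$. Its cells have probability at least $\eta^L$.

It remains to place all these directions, listed as $\delta^1,\dots,\delta^{n_0}$, in one model. Let $\delta^0$ be a unit mass at $(m,\dots,m)$ minus a unit mass at $(0,\dots,0)$. Choose a smooth nondecreasing $\chi$ with $\dot\chi(0)=1$ and $\dot\chi$ supported in $(-1,1)$. Define
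$$P_\theta=\bigotimes_iP_i+\tau\sum_{j=1}^{n_0}\chi(\theta-j)\,\delta^j+\tau^2\theta\,\delta^0,\qquad0\le\theta\le n_0+1 .$$
For small $\tau>0$ the density is positive and smooth in $\theta$. For every threshold group, the probability of the output $(1,\dots,1)$ has derivative at least $\tau^2$. This gives identifiability and positive information.

At $\theta=j$ the density is $1+O(\tau)$ times the uniform density, and its derivative is $\tau(\delta^j+\tau\delta^0)$. Conditional expectation is an $L^2$ contraction, so $\tau^{-2}\mathcal I(j;Q)$ tends to (12) as $\tau\to0$, uniformly over all groups $Q$. Taking $\tau$ small enough for each $m$ proves the theorem. $\square$

Now let sensor $i$ have any finite list of nonconstant binary quantizers, and call every combination of them a candidate group. Define the *price of robustness* $R$ as the infimum of the constants for which one design satisfies
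$$\mathcal I(\theta^*;Q)\preceq R\,\kappa(\theta^*;Q)\,\mathcal I(\theta^*;\xi)$$
for all models as in Lemma 1(i) and all candidates $Q$ with positive cell probabilities.

Let $\mathbf A_i=(1_A(x))$ be the matrix whose rows are the cells $A$ of the quantizers of sensor $i$ and whose columns are the atoms $x$ that they generate. Its factorization norm $\Gamma_i$ is the least $c$ for which $1_A(x)=u_A'v_x$ with $|u_A|\le c$ and $|v_x|=1$. We use the known dual formula (see [13])
$$\Gamma_i=\max_{\alpha,P}\big\|\operatorname{diag}(\alpha)^{1/2}\mathbf A_i\operatorname{diag}(P)^{1/2}\big\|_{\rm tr},\tag{15}$$
where $\alpha$ and $P$ range over probability vectors and $\|\cdot\|_{\rm tr}$ is the trace norm.

**Theorem 5.** *For arbitrary lists of quantizers,*
$$\prod_{i=1}^L(\Gamma_i-1)^2\le R\le\Big(\frac\pi2\Big)^L\prod_{i=1}^L\Gamma_i^2 .$$
*For $m$ thresholds on a scalar observation at each sensor, $R=(1+o(1))(\ln m/\pi)^{2L}$.*

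***Proof.*** The last claim follows from Theorems 3 and 4 on letting $\eta\to0$.

For the upper bound we use Gaussian rounding, as in [17]. Sensor $i$ sends $q(x)=\operatorname{sign}(g'v_x)$, where $g$ is standard normal. Then $E[q(x)q(\tilde x)]=\frac2\pi\arcsin(v_x'v_{\tilde x})$. The power series of $\arcsin$ has nonnegative coefficients. By the Schur product theorem, $E[qq']$ dominates $2/\pi$ times the Gram matrix of the $v_x$. Hence (10) holds with $\pi\Gamma_i^2/2$ in place of $\gamma_m^2$, and the proof of (9) applies.

For the lower bound, fix $i$ and $\eta>0$. Choose strictly positive $\alpha$ and $P$ that attain (15) within $\eta$. By duality of the trace norm, there is a matrix $O$ of operator norm at most one such that $\delta_A(x)=\sqrt{P(x)/\alpha_A}\,O_{Ax}$ satisfies
$$\sum_A\alpha_A\delta_A(A)\ge\Gamma_i-\eta,\qquad\sum_A\alpha_A\delta_A(\varphi)^2\le E_P\varphi^2 .$$
Put $\delta_A^\circ=\delta_A-\delta_A(1)P$. These measures have total mass zero and satisfy (13) with $c_0=1$ when $A$ is drawn from $\alpha$. Since $\sum\alpha_A|\delta_A(1)|\le1$, we also have $\sum\alpha_A\delta_A^\circ(A)\ge\Gamma_i-1-\eta$.

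Represent each atom by one of its points, and consider the models $\bigotimes_iP_i+\theta\bigotimes_i\delta^\circ_{A_i}$ at $\theta=0$. Average the inequality that defines $R$ over independent $A_1,\dots,A_L$. By (12) and Jensen's inequality, $R\ge\prod_i(\Gamma_i-1-\eta)_+^2$. Let $\eta\to0$. $\square$

**Remark 2.** Time sharing over the threshold grid can lose the full factor $J=m^L$. In (12), let $\delta_i$ move mass from $t_i-1$ to $t_i$. Then only the group $t$ has any information, and some $t$ has weight at most $1/J$. An equal mixture of time sharing and $\xi_m$ retains at least half the information of each.

Some dependence on the cell probabilities is unavoidable in (9). For $L=1$, put mass $\theta$ at the point $t-1$ and spread the rest uniformly over $\{t,\dots,m\}$. As $\theta\to0$, $\theta\,\mathcal I(\theta;Q)$ tends to $1$ if $Q$ is constant on $\{t,\dots,m\}$ and differs at $t-1$. Otherwise it tends to $0$. Each quantizer is of the first kind for at most one $t$, so every design loses a factor of at least $m$ in the limit for some $t$.

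## 4 Numerical examples

The numbers below are evaluations of the bounds. No simulations are involved.

*The detection model of [20].* Two sensors have Gamma marginals with unknown shapes, joined by a Clayton copula with a positive parameter. On compact parameter sets, $|\nabla\ln p|$ is at most a constant times $1+|\ln y_1|+|\ln y_2|$. The next two derivatives are bounded by polynomials in this quantity, which has a finite exponential moment. So Lemma 1(i) applies on compact $\Theta$ with $r$ small.

Suppose that one threshold group is used on $N^{3/4}$ samples and arbitrary quantizers on the rest. By Theorem 1, $d_N=O(N^{-1/4})$, although the proportion of samples known to be well quantized tends to zero.

*Correlation with unknown offsets.* Let $(Y_1,Y_2)$ be normal with unit variances, unknown means $\mu\in[0,m+1]^2$ and unknown correlation $\varrho\in[-\frac12,\frac12]$. Use the thresholds $1,\dots,m$. At $\varrho=0$, the group $t$ has information $\iota(t_1-\mu_1)\,\iota(t_2-\mu_2)$ for $\varrho$, where
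$$\iota=\frac{\phi^2}{\Phi(1-\Phi)},\qquad\Big(\sum_{d\in\mathbb Z}\iota(d)\Big)^2<3.27 .$$
Average over $\mu\in\{1,\dots,m\}^2$. For any time-sharing weights, the asymptotic variance of $\hat\varrho$ in (1) is then at least $m^2/3.27$ at some such $\mu$.

The group $t=\mu$ has $\kappa=16$ and gives $\hat\varrho$ the asymptotic variance $\pi^2/4$. By Theorem 3, the parity design has variance at most $4\pi^2\gamma_m^4$ at all these points.

For $m=1023$ we have $\gamma_m<3.975$. The worst variance over these points is at least $3.2\times10^5$ for every time-sharing scheme, and at most $9.9\times10^3$ for the parity design. For short lists, such as the four groups simulated in [20], bound (9) does not improve on time sharing.

## 5 Conclusion

The efficiency theorem of Shen, Varshney and Zhu extends to arbitrary sequences of quantizers, with a normal approximation error whose worst-case order is $\sqrt N/\lambda$. Against arbitrary outliers, a number of well quantized samples growing faster than $\sqrt N$ suffices, and a constant multiple of $\sqrt N$ does not. Parities reduce the loss from hedging over $m$ thresholds per sensor from $m^L$ to $(1+o(1))\kappa(\ln m/\pi)^{2L}$. This is optimal among designs that quantize each sample separately without feedback. For general quantizers, the exact constant in Theorem 5 remains open.
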